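\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hg}{\widehat{gd}_n}

\begin{document}

\title[The gap of decomposability over many subgroups]{The gap of decomposability of the general poverty index over many subgroups: sharp range of the normal limit and exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haidara and Lo proved that the empirical gap of decomposability of the General Poverty Index is asymptotically normal for a fixed population with a fixed number of subgroups. We let the number $K$ of subgroups grow with the sample size $n$, each having a share of at least $1/K$, and we put no condition on the income distributions. A change of the rank weights gives a normal limit and confidence intervals that hold uniformly. If the generating function of the index is approximated by polynomials of degree $d$ at the exact order $d^{-s}$, $s>1$, this works for $K=o(n^{1-1/s}\log n)$, and otherwise no estimator has a uniform centred normal limit. Beyond the threshold we find the minimax risk with its leading constant. For the Sen and Kakwani indices the threshold is $\sqrt n\log n$, and the risk is equivalent to $\beta K/(n\log K)$, where $\beta$ is a constant of Bernstein type.
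\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the estimation of the gap of decomposability of a poverty index when the population is cut into many subgroups. Let $J_n$ be the value of the index on a sample of $n$ incomes, and $J_{N_i}(i)$ its value on the $N_i$ incomes from the $i$th subgroup. The empirical gap is
\begin{equation}\label{gdn}
gd_n=J_n-\sum_{i=1}^K\frac{N_i}{n}J_{N_i}(i).
\end{equation}
It vanishes for additive indices, but not for the weighted indices of Sen, Kakwani and Shorrocks. Haidara and Lo \cite{HL} showed that $\sqrt n(gd_n-gd)$ is asymptotically normal, $gd$ being the population gap. Local figures can therefore be aggregated with a known margin of error. Their approach was carried over to Takayama's index in \cite{HKML} and developed into a general theory of asymptotic representations in \cite{LM,LKD}. In these works the population and its partition stay fixed.

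Targeting calls for fine partitions, in which some subgroups contain few poor households. The bias of \eqref{gdn} can then be of order $K/n$, which is no longer negligible once $K$ reaches $\sqrt n$. We ask for which $K$ \emph{some} estimator still satisfies the limit theorem of \cite{HL}, and what accuracy is possible for larger $K$. Both answers are given by one quantity: the error of best polynomial approximation of a function attached to the index, at the degree $\sqrt{(n/K)\log K}$.

Unbiased estimation of an approximating polynomial, paired with priors having equal moments, is a known method. It goes back to Lepski, Nemirovski and Spokoiny \cite{LNS}. Cai and Low \cite{CL} used it to get an exact constant for bounded Gaussian means. It was applied to discrete distributions in \cite{JVHW,WY}, and to lower bounds for causal functionals with many categories in \cite{ZBHK}. Polyanskiy and Wu \cite{PW} describe the risk for separable functionals, up to constant factors, by a $\chi^2$ modulus. The exponent $1-1/s$ is familiar for smooth functionals of a Gaussian mean \cite{KZ}.

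Technically, the closest work is that of Vinayak, Kong, Valiant and Kakade \cite{VKVK}. They meet a degree of the same order when estimating a binomial mixing law, and bound the Bernstein coefficients of order $N$ of the $d$th Chebyshev polynomial by $(N+1)e^{d^2/N}$. We need two further things. The first is a pair of dual inequalities on the triangle, with exponent close to $d^2/2N$ and no power of $N$ in front (Lemmas \ref{lemU} and \ref{lemM}). These give exact constants. The second is a lower bound at the scale $n^{-1/2}$, although under a product prior the gap itself may fluctuate at the larger scale $K^{-1/2}$.

Section \ref{sec2} recalls the indices, and Section \ref{sec3} gives the sampling scheme and the estimator. The results are stated in Section \ref{sec4}, applied to the classical indices in Section \ref{sec5} and proved in Section \ref{sec6}. Section \ref{sec7} concludes, and Section \ref{sec8} is an appendix on an approximation constant.

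\section{A reminder on poverty measures}\label{sec2}

Let $Y\ge0$ be an income with distribution function $G$, and let $Z>0$ be the poverty line. Individual deprivation is a continuous nonincreasing function $\gamma$ with $\gamma(0)=1$ and $\gamma=0$ on $[Z,\infty)$, usually $\gamma(y)=(1-y/Z)_+$. Thus $\gamma(y)=\mu([y,Z))$ for a probability measure $\mu$ on $(0,Z)$. For continuous $G$, the exact General Poverty Index (GPI) is
\[
J(G)=\int w(G(Z),G(y))\,\gamma(y)\,dG(y),
\]
where $w(x,u)=c(x,u)/\int_0^x\pi(x,v)\,dv$ in the notation of \cite{HL}.

Let $\Delta=\{\theta\in[0,1]^3:\theta_1+\theta_2+\theta_3=1\}$, with vertices $v_1,v_2,v_3$, and put
\[
\theta_G(t)=\big(G(t),\,G(Z)-G(t),\,1-G(Z)\big),\qquad J_F(G)=\int F(\theta_G(t))\,\mu(dt).
\]
By Fubini's theorem,
\begin{equation}\label{JW}
J(G)=J_W(G),\qquad W(\theta)=\int_0^{\theta_1}w(\theta_1+\theta_2,u)\,du .
\end{equation}
We take \eqref{JW} as the definition for arbitrary $G$ and call $W$ the generating function of the index. The Kakwani index of parameter $k>0$ has $w(x,u)=(k+1)(1-u/x)^k$, so that
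\begin{equation}\label{kak}
W(\theta)=\theta_1+\theta_2-\frac{\theta_2^{k+1}}{(\theta_1+\theta_2)^k},\qquad W(v_3)=0 .
\end{equation}
The Sen index is the case $k=1$. The Shorrocks index has $W(\theta)=1-(1-\theta_1)^2$.

We write $\|\cdot\|$ for the supremum norm on $\Delta$. For compact $\Theta\subset\Delta$ and real $d\ge0$, let $E_d(F;\Theta)$ be the uniform distance on $\Theta$ from $F$ to the polynomials of total degree at most $d$. We abbreviate $E_d=E_d(W;\Delta)$, and for integer $d$ we fix a best approximation $W_d$ of $W$ on $\Delta$.

\section{Statistical decomposability with many subgroups}\label{sec3}

A \emph{population} $P$ is the law of a pair $(X,Y)$, where the label $X$ takes the value $i$ with probability $p_i>0$ and, given $X=i$, the income has distribution function $G_i$. With $G=\sum_ip_iG_i$, the exact gap is
\[
gd=J(G)-\sum_ip_iJ(G_i).
\]
As in \cite{HL}, we observe $n$ independent copies $(X_j,Y_j)$. We write $N_i=\#\{j:X_j=i\}$, and empty subgroups are left out of all sums. By $gd_n$ we mean the gap of the empirical population.

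For an integer $K=K_n\le n$, let $\cP_K$ be the set of populations in which every $p_i\ge1/K$. They have at most $K$ subgroups, and the $G_i$ are arbitrary. Let $\cP_K(\Theta)$ be the subset where $\theta_{G_i}(t)\in\Theta$ for all $i$ and all $t\in(0,Z)$. Throughout,
\[
m=n/K,\qquad d_n=\sqrt{m\log K}.
\]

We now define the estimator. For $\alpha\in\mathbb N^3$ with $|\alpha|=N$, let $B_\alpha(\theta)=\frac{N!}{\alpha_1!\alpha_2!\alpha_3!}\theta^\alpha$. A polynomial $F$ of degree at most $N$ has a unique expansion
\[
F(\theta)=\sum_{|\alpha|=N}(U_NF)(\alpha)B_\alpha(\theta),\qquad\theta\in\Delta,
\]
and $U_NF$ is the unbiased estimator of $F(\theta)$ from multinomial counts. Let $\xi_t(y)$ equal $v_1$, $v_2$ or $v_3$ according as $y\le t$, $t<y\le Z$ or $y>Z$, so that $\E\xi_t(Y)=\theta_G(t)$. For a constant $\rho\in(0,1/8]$ fixed below, put
\[
D(x)=\lfloor\sqrt{\rho x\log x}\rfloor\le x/4,\qquad x\ge1.
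\]
The corrected index of a sample $y_1,\dots,y_N$ is
\[
\widehat J=\int b\Big(\sum_{j=1}^N\xi_t(y_j)\Big)\mu(dt),\qquad b=U_NW_{D(N)} .
\]
It is still a rank-weighted index. Indeed, if $y_{(1)}\le\dots\le y_{(Q)}$ are the incomes not exceeding $Z$ and $b_j=b(j,Q-j,N-Q)$, then $\widehat J=b_0+\sum_{j=1}^Q(b_j-b_{j-1})\gamma(y_{(j)})$. With $\widehat J_n$ computed on the whole sample and $\widehat J(i)$ on the $i$th subgroup, we set
\[
\hg=\widehat J_n-\sum_i\frac{N_i}{n}\widehat J(i).
\]

\section{The results}\label{sec4}

We make one assumption, which concerns only the index.

\begin{itemize}
\item[(H)] $W$ is continuous on $\Delta$, and $E_d=O(d^{-1-4\rho})$ for some $\rho\in(0,1/8]$.
\end{itemize}

By Jackson's theorem, a function with an $a$-H\"older gradient, $0<a\le1$, is within $O(d^{-1-a})$ of a polynomial of degree $d$ on a square or a triangle. So (H) holds for every such $W$. It also holds for \eqref{kak}, which is not differentiable at $v_3$ (Lemma \ref{lemK}). The letters $c,C$ denote positive constants depending at most on $W$, $\rho$ and any displayed subscripts.

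Put $\dot W(\theta,v_l)=\frac{d}{dh}W(\theta+h(v_l-\theta))|_{h=0}$ when $\theta_l>0$, and $0$ otherwise. We shall see that this derivative exists under (H). Define
\begin{gather*}
\varphi_G(y)=\int\dot W(\theta_G(t),\xi_t(y))\,\mu(dt),\\
\psi(i,y)=\varphi_G(y)-\varphi_{G_i}(y)-J(G_i)+\sum_hp_hJ(G_h),\\
L_n=\frac1n\sum_{j=1}^n\psi(X_j,Y_j),\qquad\sigma^2(P)=\E\psi(X,Y)^2 .
\end{gather*}
Let $\widehat\sigma$ be the value of $\sigma$ at the empirical population.

We say that the gap is \emph{normally estimable} on a sequence of classes if there are estimators $T_n$ and numbers $V_n(P)\ge0$, bounded in $n$ and $P$, such that
\begin{equation}\label{clt}
\sup_P d_{BL}\Big(\mathcal L_P\big(\sqrt n(T_n-gd)\big),\,\mathcal N(0,V_n(P))\Big)\to0 .
\end{equation}
Here $d_{BL}$ is the bounded Lipschitz distance, and the supremum is over the $n$th class.

\begin{theorem}\label{th1}
Let (H) hold. Then $\sigma(P)\le C$ for all $P$, and the following hold.

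(a) For every population with at most $K$ subgroups, whatever their shares,
\[
\E\big|\hg-gd-L_n\big|\le\E\sum_i\frac{N_i}{n}E_{D(N_i)}+Cn^{-1/2}m^{-\rho/2}.
\]

(b) Suppose that $m/\log n\to\infty$ and $\sqrt n\,E_{D(m/2)}\to0$. Then \eqref{clt} holds on $\cP_K$ with $T_n=\hg$ and $V_n=\sigma^2$, and $\widehat\sigma-\sigma\to0$ in probability uniformly on $\cP_K$.

(c) If $K$ is bounded, then $\sqrt n\,\E|gd_n-\hg|\to0$ uniformly over all populations with at most $K$ subgroups.
\end{theorem}

Under (b), the interval $\hg\pm z_{1-a/2}\,\widehat\sigma/\sqrt n$ has asymptotic coverage $1-a$, uniformly over the populations of $\cP_K$ whose $\sigma$ exceeds a fixed positive number. The next theorem is the converse of (b).

\begin{theorem}\label{th2}
Let (H) hold, let $K\to\infty$ and $m/\log n\to\infty$, and let $\Theta\subset\Delta$ be compact and nonempty. If the gap is normally estimable on $\cP_K(\Theta)$, then $\sqrt n\,E_{2d_n}(W;\Theta)\to0$.
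\end{theorem}

The best possible accuracy is measured by $R_n=\inf_{T_n}\sup_{P\in\cP_K}\E|T_n-gd|$.

\begin{theorem}\label{th3}
Let (H) hold, and let $K\to\infty$ and $m/\log n\to\infty$. For each $\varepsilon\in(0,1)$ and all large $n$,
\[
(1-\varepsilon)E_{(1+\varepsilon)d_n}-\frac C{\sqrt n}\;\le\;R_n\;\le\;E_{(1-\varepsilon)d_n}+K^{-\varepsilon/3}E_{\sqrt m}+\frac C{\sqrt n}.
\]
Moreover $R_n\ge c/\sqrt n$ unless $W$ is affine.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $E_d\asymp d^{-s}$ with $s>1$.

(a) The gap is normally estimable on $\cP_K$ if and only if $K=o(n^{1-1/s}\log n)$. In that case $\hg$ satisfies \eqref{clt}.

(b) If $K\to\infty$ and $K=o(n/\log n)$, then $R_n\asymp n^{-1/2}+(K/(n\log K))^{s/2}$.

(c) If in addition $d^sE_d\to\beta$ and $K/(n^{1-1/s}\log n)\to\infty$, then
\[
R_n\sim\beta\Big(\frac{K}{n\log K}\Big)^{s/2}.
\]
\end{corollary}

\begin{remark}
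For a fixed population, Theorem \ref{th1}(b,c) gives back the asymptotic normality of $gd_n$ found in \cite{HL}, with the variance written as one second moment. We do not use the variance constants printed there. The conditions of \cite{HL} that $0<G_i(Z)<1$, that the $G_i$ be strictly increasing and that the weights have monotone derivatives are not needed. In exchange, we take $\gamma$ monotone and assume (H), which in the interior of $\Delta$ is slightly stronger than continuous differentiability.
\end{remark}

\begin{remark}
The lower bounds are proved with incomes in $\{0,Z,2Z\}$ and apply to randomized estimators. For $\Theta=\Delta$, they remain true if the $G_i$ must be continuous and strictly increasing on $[0,\infty)$. To see this, replace the three values by draws from three such laws, concentrated near $0$, just below $Z$ and near $2Z$. This is a randomization of the data. By uniform continuity of $W$, it changes the gap uniformly by as little as we please.
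\end{remark}

\section{Examples and applications}\label{sec5}

We use Bernstein's theorem \cite{B}: for noninteger $r>0$, the error of best approximation of $|t|^{2r}$ on $[-1,1]$ at degree $d$ is equivalent to $\mathsf B_{2r}d^{-2r}$, with $0<\mathsf B_{2r}<\infty$. Hence the error for $t^r$ on $[0,1]$ is equivalent to $\mathsf B_{2r}(2d)^{-2r}$.

\subsection{The Sen case}
By Lemma \ref{lemK}, $d^2E_d\to\beta_1\in(0,\infty)$. So the gap is normally estimable on $\cP_K$ if and only if $K=o(\sqrt n\log n)$, and
\[
R_n\sim\beta_1\frac{K}{n\log K}\qquad\text{when }\sqrt n\log n\ll K\ll n/\log n .
\]
The obstruction comes from subgroups with almost no poor, as Subsection \ref{sskak} shows.

\subsection{The Shorrocks case}
Here $E_2=0$, so Theorem \ref{th1}(b) applies whenever $K=o(n/\log n)$. This case is elementary: $gd$ is half the Gini covariance \cite{DNCZ} of $\gamma(Y)$ and $X$, and for large samples $\widehat J$ is a $U$-statistic of order two. It does show why \eqref{gdn} has to be corrected. If all $G_i=G$ and $K'$ subgroups are nonempty, then $gd=0$, while
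\[
\E\,gd_n=\frac{\E K'-1}{n}\int G(1-G)\,d\mu .
\]

For the generalized index $W=1-(1-\theta_1)^r$ with noninteger $r>1$, Bernstein's theorem gives $s=2r$. The threshold is $n^{1-1/(2r)}\log n$. Above it, for $K=o(n/\log n)$, we get $R_n\sim\mathsf B_{2r}(K/(4n\log K))^r$.

\subsection{The Kakwani case}\label{sskak}
On $\cP_K$, Lemma \ref{lemK} gives the conclusions of the Sen case for every $k>0$, with a constant $\beta_k$.

Suppose now that every headcount ratio $G_i(Z)$ is at least a known $h\in(0,1)$, that is, take $\Theta=\{\theta_1+\theta_2\ge h\}$. Choose $g\in C^\infty[0,1]$ with $g(x)=x^{-k}$ on $[h/2,1]$, and let
\[
\widetilde W=\theta_1+\theta_2-\theta_2^{k+1}g(\theta_1+\theta_2).
\]
On $\cP_K(\Theta)$, the functions $W$ and $\widetilde W$ give the same $gd$ and $\sigma$. Approximating the two factors separately shows that $E_d(\widetilde W;\Delta)=O(d^{-2k-2})$. For noninteger $k$, restriction to the edge $\theta_3=0$ gives $E_d(W;\Theta)\ge cd^{-2k-2}$. Apply Theorem \ref{th1} to $\widetilde W$ and Theorem \ref{th2} to $W$, as in the proof of Corollary \ref{cor}(a). We find that, for noninteger $k$, the gap is normally estimable on $\cP_K(\Theta)$ if and only if
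\[
K=o\big(n^{(2k+1)/(2k+2)}\log n\big).
\]
For integer $k$, and so for the Sen index, $E_d(\widetilde W;\Delta)$ decreases faster than any power. Every $K\le n^{1-a}$ with $a>0$ is then allowed.

\section{Proofs}\label{sec6}

We prove the theorems first. They use Lemmas \ref{lemU} and \ref{lemM}, which are proved independently at the end of this section. Below, $\xi,\xi_1,\xi_2,\dots$ are independent vertices of $\Delta$ with mean $\theta$, and $\|\cdot\|_2$ is the $L^2$ norm. If $m/\log n\to\infty$ and $\eta\in(0,1)$ is fixed, Chernoff's bound gives, on $\cP_K$,
\begin{equation}\label{chern}
\PP\big(|N_i-np_i|>\eta np_i\text{ for some }i\big)\le2Ke^{-\eta^2m/3}=o(1/n).
\end{equation}

\subsection*{Proof of Theorem \ref{th1}}

\emph{The derivative.} For $d\ge1$, write $W-W_d=\sum_{j\ge0}F_j$ with $F_j=W_{2^{j+1}d}-W_{2^jd}$, so that $\|F_j\|\le C(2^jd)^{-1-4\rho}$. Lemma \ref{lemU}(b) gives
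\[
\sqrt{\theta_l}\,|\dot F_j(\theta,v_l)|\le\|\dot F_j(\theta,\xi)\|_2\le C(2^jd)^{-4\rho}.
\]
Along $\theta(h)=\theta+h(v_l-\theta)$ we have $\frac d{dh}F_j(\theta(h))=\dot F_j(\theta(h),v_l)/(1-h)$. If $\theta_l>0$, the differentiated series therefore converges uniformly near $h=0$. So $\dot W$ exists, $\E\dot W(\theta,\xi)=0$, and
\begin{equation}\label{der}
\sup_\theta\|\dot W(\theta,\xi)-\dot W_d(\theta,\xi)\|_2\le C(1+d)^{-4\rho},\qquad d\ge0 .
\end{equation}
Let $\psi_d$ be defined like $\psi$, with $W_d$ in place of $W$. By Minkowski's inequality, for every population,
\begin{equation}\label{psi}
\E\psi=0,\qquad\|\psi\|_2\le C,\qquad\|\psi-\psi_d\|_2\le C(1+d)^{-4\rho}.
\end{equation}

\emph{One subgroup.} Let $D=D(N)$. If $D\ge1$, write $W_D-W_0$ as the sum of the successive differences along the degrees $0,1,2,4,\dots,D$. The difference ending at degree $d$ has norm at most $Cd^{-1-4\rho}$, and $e^{d^2/N}\le N^\rho$. Apply Lemma \ref{lemU}(c) with $\varepsilon=1$ to each difference and sum the geometric series:
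\[
\Big\|U_NW_D\Big(\sum_{j\le N}\xi_j\Big)-W_D(\theta)-\frac1N\sum_{j\le N}\dot W_D(\theta,\xi_j)\Big\|_2\le CN^{\rho-1}D^{1-4\rho}\le CN^{-(1+\rho)/2}.
\]
If $D=0$, the left side is zero. Since $1+D\ge c\sqrt N$, replacing $\dot W_D$ by $\dot W$ costs at most $CN^{-1/2-2\rho}$, by \eqref{der}. For the same reason,
\begin{equation}\label{EDN}
E_{D(N)}\le CN^{-1/2-2\rho}.
\end{equation}
Integrating in $t$, we obtain for a sample of size $N$ from any $G$
\begin{equation}\label{one}
\widehat J=J_{W_{D(N)}}(G)+\frac1N\sum_{j\le N}\varphi_G(Y_j)+r,\qquad\E r=0,\quad\E r^2\le CN^{-1-\rho}.
\end{equation}

\emph{Part (a).} Apply \eqref{one} and \eqref{EDN} to the whole sample. Then apply \eqref{one} to each subgroup, conditionally on the labels. The subgroup remainders are conditionally independent and centred, and by concavity
\begin{equation}\label{conc}
\sum_i(N_i/n)^2N_i^{-1-\rho}\le n^{-1}m^{-\rho}.
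\end{equation}
Since $\sum_i(N_i/n)J(G_i)=n^{-1}\sum_jJ(G_{X_j})$, we get
\begin{equation}\label{rep}
\hg-gd=L_n+b_n+r_n,\qquad b_n=\sum_i\frac{N_i}nJ_{W-W_{D(N_i)}}(G_i),
\end{equation}
with $\|r_n\|_2\le Cn^{-1/2}m^{-\rho/2}$. This proves (a).

\emph{Part (b).} By \eqref{chern}, $\E|b_n|\le E_{D(m/2)}+o(1/n)$, so it is enough to treat $\sqrt nL_n$. For fixed $d$, the variables $\psi_d$ are centred and bounded by $C_d$, uniformly in $P$. Any sequence of populations has a subsequence along which their variance converges, and there the Lindeberg--Feller theorem applies. Thus the normal approximation is uniform for $\psi_d$. Letting $d\to\infty$ in \eqref{psi} gives it for $\psi$.

The bound \eqref{psi} also holds for the empirical population. So it suffices to prove consistency of $\widehat\sigma$ when $W$ is a fixed polynomial $W_d$. We may then use $\dot W_d(\theta,v)=\nabla W_d(\theta)\cdot(v-\theta)$ for all vertices $v$, which changes $\psi_d$ only on a null set and is Lipschitz in $\theta$. Denote empirical versions by hats. Then $n^{-1}\sum_j|\widehat\psi_d^{\,2}-\psi_d^2|(X_j,Y_j)$ is at most
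\[
C_d\Big(\|\widehat G-G\|_\infty+\sum_i\frac{N_i}n\|\widehat G_i-G_i\|_\infty+\Big|\sum_i\Big(\frac{N_i}n-p_i\Big)J_{W_d}(G_i)\Big|\Big).
\]
By the Dvoretzky--Kiefer--Wolfowitz and Cauchy--Schwarz inequalities, this has expectation at most $C_dm^{-1/2}$. Finally, $n^{-1}\sum_j\psi_d^2(X_j,Y_j)$ has variance at most $C_d/n$.

\emph{Part (c).} If $F$ has degree at most $d$, then $F(\zeta_1^2,\zeta_2^2,\zeta_3^2)$ is a trigonometric polynomial of degree at most $2d$ on each great circle of the unit sphere. Bernstein's inequality gives $|F(\theta')-F(\theta)|\le Cd\|F\|\,|\sqrt{\theta'}-\sqrt\theta|$, the roots being taken coordinatewise. For $\bar\xi=N^{-1}\sum_{j\le N}\xi_j$,
\[
\E\big|\sqrt{\bar\xi}-\sqrt\theta\big|^2\le\sum_{l:\theta_l>0}\E(\bar\xi_l-\theta_l)^2/\theta_l\le2/N .
\]
Apply this to the $F_j$, apply Taylor's formula to $W_d$, and use \eqref{der}. This yields
\[
\E\Big|W(\bar\xi)-W(\theta)-\frac1N\sum_{j\le N}\dot W(\theta,\xi_j)\Big|\le Cd^{-4\rho}N^{-1/2}+C_d/N .
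\]
Hence $\E|gd_n-gd-L_n|\le Cd^{-4\rho}\sqrt{K/n}+C_dK/n$ for every $d\ge1$. For bounded $K$, the left side is thus $o(n^{-1/2})$. So is the bound in (a), by \eqref{EDN}. \qed

\subsection*{Proof of the upper bound in Theorem \ref{th3}}

Let $D=\lfloor(1-\varepsilon)d_n\rfloor$, and note that $D=o(m)$. Modify $\hg$ by using $W_D$ instead of $W_{D(N_i)}$ in each subgroup for which $N_i\ge(1-\varepsilon/4)m$ and $D(N_i)<D$. Split the modification into its conditional mean given the labels and a centred part.

The conditional mean turns $b_n$ in \eqref{rep} into a term bounded by $E_D$ when all $N_i\ge(1-\varepsilon/4)m$, and by $E_0$ otherwise. The latter event has probability $o(1/n)$.

In a modified subgroup, $\|W_D-W_{D(N_i)}\|\le2E_{\sqrt m}$ for large $n$. Also
\[
(1+\varepsilon/4)\frac{D^2}{N_i}\le\frac{(1+\varepsilon/4)(1-\varepsilon)^2}{1-\varepsilon/4}\log K\le(1-\varepsilon)\log K .
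\]
Use Lemma \ref{lemU}(c) with $\varepsilon/4$, Minkowski's inequality in $t$, and conditional independence. The centred part then has variance at most
\[
C_\varepsilon E_{\sqrt m}^2\sum_i\Big(\frac{N_i}n\Big)^2\frac{D^2}{N_i}K^{1-\varepsilon}\le C_\varepsilon E_{\sqrt m}^2K^{-\varepsilon}\log K\le K^{-2\varepsilon/3}E_{\sqrt m}^2
\]
for large $n$. As $\E|L_n+r_n|\le C/\sqrt n$, the bound follows. \qed

\subsection*{Proof of Theorem \ref{th2} and of the lower bounds in Theorem \ref{th3}}

For Theorem \ref{th2}, take $D=\lfloor2d_n\rfloor$ and $\eta=1/10$. For Theorem \ref{th3}, take $\Theta=\Delta$, $D=\lfloor(1+\varepsilon)d_n\rfloor$, and $\eta\in(0,\varepsilon/2)$ with $(1-\eta)^2(1+\varepsilon)^2>1+\eta$. In both cases put $N=\lfloor(1+\eta)m\rfloor$. For large $n$ we have $D\ge d_n\ge\sqrt m$.

If $D<D(N)$, then $K\le(2m)^{2\rho}$, and so $\sqrt nE_D\le C\sqrt K\,m^{-2\rho}\le C/\sqrt K$. Along such $n$, the assertions about $E_D$ are trivially true. We therefore assume $D\ge D(N)$.

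\emph{The priors.} By the Hahn--Banach and Carath\'eodory theorems, there are finitely supported probability measures $\nu_0,\nu_1$ on $\Theta$ that agree on polynomials of degree at most $D$ and satisfy $\int W\,d(\nu_1-\nu_0)=2E_D(W;\Theta)$. Let $\lambda$ and $\kappa=C\eta^{-2}\exp(-(1-\eta)^2D^2/2N)$ be as in Lemma \ref{lemM}. We define priors $\pi_0,\pi_1$ as follows, and write $Q_h(\alpha)=\int B_\alpha\,d\pi_h$ for $|\alpha|=N$ and $\delta=\int W\,d(\pi_1-\pi_0)$.

For Theorem \ref{th2}, let $\pi_h=\nu_h$. Then $\delta=2E_D(W;\Theta)$, $\sum_\alpha|Q_1-Q_0|\le\kappa$, and $K\kappa\to0$.

For Theorem \ref{th3}, let $\pi_h=(1-\eta)\nu_h+\eta\lambda$. Then $\delta=2(1-\eta)E_D$, $\sum_\alpha(Q_1-Q_0)^2/Q_0\le\kappa^2/\eta$, and $K\kappa^2\to0$.

In both cases the total variation distance between $Q_0^{\otimes K}$ and $Q_1^{\otimes K}$ tends to zero.

Under $\PP_h$, draw $\theta^1,\dots,\theta^K$ independently from $\pi_h$. Take $p_i=1/K$, let $G_i$ put the masses $\theta^i_1,\theta^i_2,\theta^i_3$ at $0,Z,2Z$, and sample from this population. Then $\theta_{G_i}(t)=\theta^i$ for all $t\in(0,Z)$. The labels are independent of the $\theta^i$ and have the same law under both measures. By \eqref{chern}, the event $A=\{\max_iN_i\le N\}$ has probability $1-o(1/n)$. Given labels in $A$, the data can be generated from $K$ count vectors of size $N$, by a randomization that does not depend on $h$. So the total variation distance $t_n$ between the two laws of the data tends to zero.

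\emph{Removing the fluctuation of the gap.} The gap need not concentrate at the scale $n^{-1/2}$ under $\PP_h$, but the bias
\[
b_n=\sum_i\frac{N_i}n(W-W_{D(N_i)})(\theta^i)
\]
does. Let $b^{(h)}$ be its conditional mean given the labels under $\PP_h$. This is a known bounded function of the labels. By independence of the $\theta^i$, \eqref{EDN} and \eqref{conc}, we have $\E_h(b_n-b^{(h)})^2=o(1/n)$. On $A$, every $D(N_i)\le D$, so $b^{(1)}=b^{(0)}+\delta$.

Given any estimator $T_n$, consider the statistic $S=\hg-T_n-b^{(0)}$. By \eqref{rep},
\begin{equation}\label{S}
S-h\delta=L_n-(T_n-gd)+r'_n,\qquad\E_h|r_n'|=o(n^{-1/2}),\quad h=0,1 .
\end{equation}
Since $\E_0|S|+\E_1|S-\delta|\ge\delta(1-t_n)$, we get $R_n\ge\delta(1-t_n)/2-C/\sqrt n$. This is the first lower bound of Theorem \ref{th3}.

Now suppose that $T_n$ satisfies \eqref{clt} on $\cP_K(\Theta)$. Under $\PP_h$, the law of $\sqrt n(T_n-gd)$ is within $o(1)$ of a mixture of centred normal laws with bounded variances. The variable $\sqrt nL_n$ is centred and has bounded variance. So both sequences are tight, and their weak limit points are integrable and centred. Passing to joint limits in \eqref{S}, we see that the same is true of $\sqrt n(S-h\delta)$ under $\PP_h$. Since $t_n\to0$, it is then true under $\PP_1$ of both $\sqrt nS$ and $\sqrt n(S-\delta)$. Hence $\sqrt n\delta$ is bounded, and its only limit point is $0$. This proves Theorem \ref{th2}.

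Finally, suppose that $W$ is not affine. Take two subgroups of share $1/2$, with three-point laws of parameters $\theta$ and $\theta'$. The gap is $W(\frac{\theta+\theta'}2)-\frac12W(\theta)-\frac12W(\theta')$. It vanishes at $(\theta,\theta)$, and it is nonzero for some interior pair $(\theta,\theta')$. Cut the segment between these two pairs into $\lceil\sqrt n\rceil$ equal parts. At the two ends of one part, the gaps differ by at least $c/\sqrt n$, while the Kullback--Leibler divergence between the laws of the samples is at most $C$. Le Cam's two-point bound gives $R_n\ge c/\sqrt n$. \qed

\subsection*{Proof of Corollary \ref{cor}}

If $K=o(n^{1-1/s}\log n)$, then $\log m\asymp\log n$ and $m\log m/n^{1/s}\to\infty$, so Theorem \ref{th1}(b) applies. Otherwise, along a subsequence, $\cP_K$ contains $\cP_{K^*}$ with $K^*=\lfloor an^{1-1/s}\log n\rfloor$ for some $a>0$. For $K^*$ we have $d_n^2\asymp n^{1/s}$ and $\sqrt nE_{2d_n}\asymp1$. Theorem \ref{th2}, whose proof applies along subsequences, excludes \eqref{clt}.

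Parts (b) and (c) follow from Theorem \ref{th3}, because $K^{-\varepsilon/3}E_{\sqrt m}=o(E_{d_n})$. In (c) we have $\sqrt nE_{d_n}\to\infty$, and we let $\varepsilon\downarrow0$. \qed

\subsection*{The lemmas}

For $\tau\ge0$ put
\[
\Delta_\tau=\Big\{z\in\mathbb C^3:\sum_lz_l=1,\ \sum_l|z_l|\le\cosh\tau\Big\},\qquad M_\tau(F)=\sup_{\Delta_\tau}|F| .
\]
Part (a) of the first lemma is the known Bernstein--Walsh inequality for the simplex; see Baran \cite{Ba}. We include its short proof. Part (b) is a converse whose constant is uniform in $\tau$.

\begin{lemma}\label{lemC}
Let $F$ be a real polynomial and $d\ge1$ an integer.

(a) If $\deg F\le d$, then $M_\tau(F)\le e^{d\tau}\|F\|$.

(b) For $0<\eta\le1/2$ and $0<\tau\le1$, we have $E_d(F;\Delta)\le C\eta^{-2}e^{-(1-\eta)d\tau}M_\tau(F)$.
\end{lemma}

\begin{proof}
(a) Let $\sum z_l=1$ and $\sum|z_l|=\cosh\tau$, and choose $\zeta_l$ with $\zeta_l^2=z_l$. The two equations say that $\zeta=u\cosh(\tau/2)+iu'\sinh(\tau/2)$ for some orthonormal $u,u'\in\mathbb R^3$. Let $f(t)$ be the value of $F$ at the coordinatewise square of $u\cos(t/2)+u'\sin(t/2)$. This is a trigonometric polynomial of degree at most $d$, bounded by $\|F\|$ on $\mathbb R$. By the maximum principle, $|F(z)|=|f(i\tau)|\le e^{d\tau}\|F\|$.

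(b) Take a smooth even function $\chi$, equal to $1$ on $[0,1-\eta]$ and to $0$ on $[1,\infty)$, with $|\chi^{(j)}|\le C\eta^{-j}$ for $j\le3$. Put
\[
V(t)=\sum_{j\in\mathbb Z}\chi\Big(\frac j{2d}\Big)e^{ijt}=q(\cos t),\qquad H(t)=-V'(t)\sin t=q'(\cos t)\sin^2t,
\]
where $q$ is a polynomial of degree at most $2d$. The $j$th Fourier coefficient of $H$ is
\[
\tfrac12\Big[(j+1)\chi\Big(\frac{j+1}{2d}\Big)-(j-1)\chi\Big(\frac{j-1}{2d}\Big)\Big],
\]
which equals $1$ for $|j|<L:=\lfloor2(1-\eta)d\rfloor$. Three summations by parts give $|V'(t)|\le Cd^2\min\{1,(\eta d|t|)^{-3}\}$ on $[-\pi,\pi]$. Hence $\int_{-\pi}^\pi|H|\le C\eta^{-2}$.

The map $\omega(\zeta)=(\zeta_1^2,\zeta_2^2,\zeta_3^2+\zeta_4^2)$ sends the unit sphere $S^3$ onto $\Delta$. Let $f=F\circ\omega$. For $\zeta\in S^3$, let $g_\zeta(t)$ be the average of $f(\zeta\cos t+u\sin t)$ over the unit vectors $u\perp\zeta$. With $dx$ the uniform probability on $S^3$, polar coordinates give
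\[
\Phi(\zeta):=\frac1{2\pi}\int_{-\pi}^\pi H(t)g_\zeta(t)\,dt=\frac12\int_{S^3}q'(\zeta\cdot x)f(x)\,dx .
\]
The right side is a polynomial in $\zeta$ of degree at most $2d$. It is invariant under sign changes of $\zeta_1,\zeta_2$ and under orthogonal maps of $(\zeta_3,\zeta_4)$. So it is a polynomial of degree at most $d$ in $\omega(\zeta)$.

Since $|\cos t|^2+|\sin t|^2=\cosh(2\operatorname{Im}t)$, the real trigonometric polynomial $g_\zeta$ is bounded by $M_\tau(F)$ on $|\operatorname{Im}t|\le\tau/2$. We now use Akhiezer's theorem \cite{A}: a real $2\pi$-periodic function that is analytic and bounded by $M$ on $|\operatorname{Im}t|<a$ is within $(8/\pi)Me^{-La}$ of a trigonometric polynomial of degree less than $L$. Integration against $H/2\pi$ evaluates such a polynomial at $0$, and $g_\zeta(0)=f(\zeta)$. Therefore $|\Phi-f|\le C\eta^{-2}e^{-L\tau/2}M_\tau(F)$ on $S^3$, which gives (b).
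\end{proof}

\begin{lemma}\label{lemU}
Let $0<\varepsilon\le1$, let $1\le d\le\varepsilon N/4$ be an integer, and let $\deg F\le d$. Put $\Gamma=\varepsilon^{-1}\|F\|\exp((1+\varepsilon)d^2/2N)$ and $U=U_NF(\xi_1+\dots+\xi_N)$. Then, for every $\theta\in\Delta$:

(a) $\max_\alpha|U_NF(\alpha)|\le C\Gamma$;

(b) $\|\dot F(\theta,\xi)\|_2\le Cd\|F\|$;

(c) $\|U-F(\theta)\|_2\le C\Gamma d/\sqrt N$ and $\|U-F(\theta)-N^{-1}\sum_j\dot F(\theta,\xi_j)\|_2\le C\Gamma d^2/N$.
\end{lemma}

\begin{proof}
(a) By symmetry, assume $\alpha_3\ge N/3$. Let $\phi_1,\phi_2,\phi_3$ be independent uniform angles, $z_l=(\alpha_l/N)e^{i\phi_l}$ and $\Sigma=z_1+z_2+z_3$. Since $\sum_{\alpha'}U_NF(\alpha')B_{\alpha'}(z)=\Sigma^NF(z/\Sigma)$, we have
\[
U_NF(\alpha)\,B_\alpha(\alpha/N)=\E\big[\Sigma^NF(z/\Sigma)e^{-i\alpha\cdot\phi}\big].
\]
Define $\tau$ by $\cosh\tau=1/|\Sigma|$. Lemma \ref{lemC}(a) gives $|F(z/\Sigma)|\le e^{d\tau}\|F\|$. For $0\le x\le1$,
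\[
\sup_{\tau\ge0}(x\tau-\log\cosh\tau)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac{x^2}2+x^4 .
\]
Take $N'=(1-\varepsilon/4)N$ and $x=d/N'\le\varepsilon/3$. Then
\[
|\Sigma|^{N'}e^{d\tau}\le\exp\Big(\frac{d^2}{2N}\cdot\frac{1+2\varepsilon^2/9}{1-\varepsilon/4}\Big)\le\exp\Big(\frac{(1+\varepsilon)d^2}{2N}\Big).
\]
To handle the remaining power of $|\Sigma|$, note that
\[
|\Sigma|^2=1-4\sum_{l<l'}\frac{\alpha_l\alpha_{l'}}{N^2}\sin^2\frac{\phi_l-\phi_{l'}}2\le\exp\Big(-\frac4{3N}\sum_{l=1,2}\alpha_l\sin^2\frac{\phi_l-\phi_3}2\Big).
\]
So $\E|\Sigma|^{\varepsilon N/4}\le C\varepsilon^{-1}\prod_{l=1,2}(1+\alpha_l)^{-1/2}$. Stirling's formula gives $B_\alpha(\alpha/N)\ge c\prod_{l=1,2}(1+\alpha_l)^{-1/2}$, and (a) follows.

(b), (c) Differentiate $\E_\theta U=F(\theta)$ in the direction $v_l-\theta$, where $\theta_l>0$. This gives $N(\E[U\mid\xi_1=v_l]-F(\theta))=\dot F(\theta,v_l)$. Thus $N^{-1}\sum_j\dot F(\theta,\xi_j)$ is the first component of the orthogonal Hoeffding decomposition \cite{H} of $U$.

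Let $\ell=4d^2$. By (a) with $\varepsilon=1$, we have $|U_\ell F|\le C\|F\|$. The first component of $U_\ell F$ has variance $\|\dot F(\theta,\xi)\|_2^2/\ell$, which proves (b).

If $N\le\ell$, then (c) follows from (a), because $d^2/N\ge1/4$. If $N>\ell$, uniqueness of the expansion in the $B_\alpha$ shows that $U$ is the $U$-statistic with kernel $U_\ell F$. The variance of its $j$th component is that of the $j$th component of the kernel, multiplied by $\binom\ell j/\binom Nj\le(\ell/N)^j$. Summing over $j\ge1$, and then over $j\ge2$, gives (c).
\end{proof}

\begin{lemma}\label{lemM}
Let $0<\eta\le1/2$, and let $N,D\ge1$ be integers. Suppose that the probability measures $\nu_0,\nu_1$ on $\Delta$ agree on polynomials of degree at most $D$. Then there is a finitely supported probability measure $\lambda$ on $\Delta$ such that, for all $|\alpha|=N$,
\[
\Big|\int B_\alpha\,d(\nu_1-\nu_0)\Big|\le\kappa\int B_\alpha\,d\lambda,\qquad\kappa=C\eta^{-2}\exp\Big(-\frac{(1-\eta)^2D^2}{2N}\Big).
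\]
\end{lemma}

\begin{proof}
Put $\bar B_\alpha=B_\alpha/B_\alpha(\alpha/N)$ and $x_\alpha=\int\bar B_\alpha\,d(\nu_1-\nu_0)$. We may assume that some $x_\alpha\ne0$, which forces $D<N$. The quantity $-N^{-1}\log\bar B_\alpha(\theta)$ is the Kullback--Leibler divergence of $\alpha/N$ from $\theta$. It lies between the squared Hellinger distance and the $\chi^2$ divergence, so
\begin{equation}\label{KL}
\exp\Big(-\sum_l\frac{(\alpha_l-N\theta_l)^2}{N\theta_l}\Big)\le\bar B_\alpha(\theta)\le\exp\Big(-\sum_l\big(\sqrt{\alpha_l}-\sqrt{N\theta_l}\big)^2\Big).
\end{equation}
Group the $\alpha$ into cells according to the triple $(\lfloor\sqrt{\alpha_l}\rfloor)_{l\le3}$. In each cell choose one element maximizing $|x_\alpha|$, and let $\mathcal A$ be the set of chosen elements.

By the right side of \eqref{KL}, $\sum_{a\in\mathcal A}\bar B_a\le C$ on $\Delta$. By homogeneity, the polynomial $F=\sum_{a\in\mathcal A}\operatorname{sign}(x_a)\bar B_a$ then satisfies $M_\tau(F)\le C\cosh^N\tau\le Ce^{N\tau^2/2}$. Lemma \ref{lemC}(b) with $\tau=(1-\eta)D/N$ gives
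\[
x:=\sum_{a\in\mathcal A}|x_a|=\int F\,d(\nu_1-\nu_0)\le2E_D(F;\Delta)\le C\eta^{-2}e^{-(1-\eta)^2D^2/2N}.
\]

Let $\lambda$ put the mass $|x_a|/x$ at the point $\theta^a$ with $\theta^a_l=(a_l+1)/(N+3)$. If $\alpha$ is in the cell of $a$, then $|\alpha_l-a_l|\le2\sqrt{a_l}$. Also $|a_l-N\theta^a_l|\le2$ and $N\theta^a_l\ge(a_l+1)/4$. The left side of \eqref{KL} gives $\bar B_\alpha(\theta^a)\ge e^{-96}$. Hence $|x_\alpha|\le|x_a|\le e^{96}x\int\bar B_\alpha\,d\lambda$, as required.
\end{proof}

\section{Conclusion}\label{sec7}

After a correction of the rank weights, the normal limit for the gap of decomposability holds uniformly over fine partitions. For indices with $E_d\asymp d^{-s}$, its range cannot be enlarged by any estimator. Three questions are not settled here. The sharp statements assume shares of at least $1/K$, although Theorem \ref{th1}(a) does not. When $\sigma=0$, as in a homogeneous population, we obtain only that $\sqrt n(\hg-gd)\to0$ in probability, and not the law at the next order. Finally, we have no closed form for the constants $\beta_k$.

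\section{Appendix}\label{sec8}

The following is a limit theorem of the type of Bernstein's \cite{B}; see Ganzburg \cite{G} for the general theory. Lemma \ref{lemC} gives a direct proof.

\begin{lemma}\label{lemK}
For the function \eqref{kak} with $k>0$, the limit $\beta_k=\lim_{d\to\infty}d^2E_d$ exists and lies in $(0,\infty)$.
\end{lemma}

\begin{proof}
The function $|y|^{2k+2}/(x^2+y^2)^k$ is homogeneous of degree two and of class $C^2$ away from the origin, so its gradient is Lipschitz. By Jackson's theorem, it is within $Cd^{-2}$ of a polynomial of degree $2d$ on $[-1,1]^2$. By averaging, we may take this polynomial even in $x$ and in $y$. Setting $\theta_1=x^2$ and $\theta_2=y^2$ shows that $a_d=d^2E_d$ is bounded.

Let $d$ be a large integer and $d\le D\le d^2$. Put
\[
\eta=\tau=d^{-1/4},\qquad\sqrt\lambda=(1-3\eta)d/D,\qquad\Lambda z=\lambda z+(1-\lambda)v_3 .
\]
Since $W\circ\Lambda=\lambda W$, the polynomial $F=\lambda^{-1}W_D\circ\Lambda$ satisfies $\|W-F\|\le E_D/\lambda$. The map $\Lambda$ sends $\Delta_\tau$ into $\Delta_{\tau'}$, where $\cosh\tau'-1=\lambda(\cosh\tau-1)$. Hence $\tau'\le2\sqrt\lambda\sinh(\tau/2)\le(1+\eta)\tau\sqrt\lambda$.

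Lemma \ref{lemC}(a) gives $M_\tau(F)\le C\lambda^{-1}e^{(1-2\eta)d\tau}$. Lemma \ref{lemC}(b) then gives $E_d(F;\Delta)\le C\lambda^{-1}\sqrt d\,e^{-\sqrt d}$. As $\lambda^{-1}\le Cd^2$, we obtain
\[
a_d\le(1-3d^{-1/4})^{-2}a_D+Cd^5e^{-\sqrt d},\qquad d\le D\le d^2 .
\]
Iterating along $d,d^2,d^4,\dots$ yields, for every $D\ge d$,
\[
a_d\le(1+Cd^{-1/4})a_D+Cd^5e^{-\sqrt d}.
\]
Therefore $\limsup a_d\le\liminf a_d$, and the limit exists.

If the limit were zero, the last inequality would give $E_d=O(d^3e^{-\sqrt d})$. Markov's inequality bounds the gradient along $\Delta$ of a polynomial $F$ of degree $d$ by $Cd^2\|F\|$. Applied to the differences $W_{d+1}-W_d$, it would make $W$ continuously differentiable up to $v_3$. But $W$ is homogeneous of degree one in $(\theta_1,\theta_2)$, so it would be linear, which it is not.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} N. I. Akhiezer, \emph{Theory of Approximation}, Ungar, New York, 1956, Chapter V.

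\bibitem{Ba} M. Baran, Siciak's extremal function of convex sets in $\mathbb C^N$, \emph{Ann. Polon. Math.} 48 (1988).

\bibitem{B} S. N. Bernstein, Sur la meilleure approximation de $|x|^p$ par des polyn\^omes de degr\'es tr\`es \'elev\'es, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 2 (1938).

\bibitem{CL} T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{Ann. Statist.} 39 (2011).

\bibitem{DNCZ} X. Dang, D. Nguyen, Y. Chen and J. Zhang, A new Gini correlation between quantitative and qualitative variables, arXiv:1809.09793.

\bibitem{G} M. I. Ganzburg, Limit theorems of polynomial approximation with exponential weights, \emph{Mem. Amer. Math. Soc.} 192 (2008).

\bibitem{HKML} M. C. Haidara, T. A. Kpanzou, P. D. Mergane and G. S. Lo, Asymptotic theory and statistical decomposability gap estimation for Takayama's index, arXiv:1701.04735.

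\bibitem{HL} M. C. Haidara and G. S. Lo, Statistical estimation of gap of decomposability of the general poverty index, \emph{Int. J. Stat. Probab.} 1 (2012), no. 2; arXiv:1201.2371.

\bibitem{H} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948).

\bibitem{JVHW} J. Jiao, K. Venkat, Y. Han and T. Weissman, Minimax estimation of functionals of discrete distributions, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{KZ} V. Koltchinskii and M. Zhilova, Efficient estimation of smooth functionals in Gaussian shift models, arXiv:1810.02767.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, \emph{Probab. Theory Related Fields} 113 (1999).

\bibitem{LKD} G. S. Lo, T. A. Kpanzou and G. B. O. Da, General asymptotic representations of indexes based on the functional empirical process and the residual functional empirical process and applications, arXiv:2508.04905.

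\bibitem{LM} G. S. Lo, P. D. Mergane et al., Asymptotic representations of statistics in the functional empirical process: a portal and some applications, arXiv:1803.09055.

\bibitem{PW} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

\bibitem{VKVK} R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade, Maximum likelihood estimation for learning populations of parameters, arXiv:1902.04553.

\bibitem{WY} Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, \emph{IEEE Trans. Inform. Theory} 62 (2016).

\bibitem{ZBHK} Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy, Causal inference with high-dimensional discrete covariates, arXiv:2405.00118.

\end{thebibliography}

\end{document}
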